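# A Square-Root Law for Minimum-Entropy Worker Selection, Tight for Sum-of-Squares and under Dense versus Random

Claude

*Autonomous unpublished manuscript*

***Abstract*—Song and Jin proposed selecting $N$ of $W$ crowd workers so as to minimize the empirical entropy of their answers. We study how close an efficient platform can come to the minimum expected entropy $\mathrm{OPT}$ when workers answer independently and the label set may be large. We give a deterministic polynomial-time algorithm whose team has expected entropy at most $\sqrt{(\mathrm{OPT}+5)\log W}+\mathrm{OPT}+\log\log W+8$. The leading term is optimal, including its constant, in two senses: unconditionally for sum-of-squares proofs over a natural encoding, and for all polynomial-time algorithms under the hypergraph Dense versus Random conjecture. For $\mathrm{OPT}\ge1$ we also obtain the approximation ratio $O(\sqrt{\log W/\log\log W})$, with a matching sum-of-squares gap at every polylogarithmic degree. In the bandit setting, the square-root benchmark is attainable with regret independent of the horizon. In contrast, under the randomized Exponential Time Hypothesis, no efficient policy has regret $\mathrm{poly}\cdot T^{1-\delta}$ against any constant fraction of the optimal negative entropy.**

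## I. Introduction

A crowdsourcing platform rarely knows the correct answers to its tasks, but it can always see how much its workers agree. Song and Jin [1] turned this observation into the entropy-minimization bandit (EM-MAB). In each round the platform hires $N$ of $W$ workers, each of whom reports one of $p$ labels. The reward is the negative entropy, that is, $\log p$ minus the empirical entropy of the reports. They state an $O(1)$ regret bound against a $1-1/e$ fraction of the optimal reward.

The fraction $1-1/e$ is meant to represent the limit of efficient computation. However, it comes from monotone submodular maximization, and this reward is neither monotone nor submodular. Thus a basic question about EM-MAB remains: *how small an entropy can an efficient platform guarantee?*

We find that the answer is governed by the geometric mean of the optimum $\mathrm{OPT}$ and the trivial bound $\log W$. Our contributions, all for independently answering workers, are the following.

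- We design a deterministic polynomial-time algorithm with expected entropy at most $(1+o(1))\sqrt{\mathrm{OPT}\log W}$ whenever $1\ll\mathrm{OPT}\ll\log W$. A refinement has approximation ratio $O(\sqrt{\log W/\log\log W})$ whenever $\mathrm{OPT}\ge1$ (Theorems 1 and 2).
- We construct crowds in which every team has expected entropy at least $(1-\varepsilon)\sqrt{\log k\,\log W}$, yet sum-of-squares (SoS) proofs of degree $k^{\Omega_\varepsilon(1)}$ cannot exclude a team that uses only $k$ labels. This matches both guarantees (Theorem 3).
- Under the hypergraph Dense versus Random conjecture, we show that no polynomial-time algorithm improves the leading constant (Theorem 4).
- Under the randomized Exponential Time Hypothesis (ETH), we show that neither $1-1/e$ nor any other constant fraction of the optimal reward can be guaranteed efficiently (Theorem 5). Corollary 1 gives the consequences for regret.

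Section II reviews earlier work, and Section III sets up the problem. Section IV presents and analyzes the algorithm. Section V gives the lower bounds, and Section VI concludes.

## II. Related Work

Worker selection has been studied both for label accuracy [2] and for empirical entropy [1]. Entropy objectives also arise in set cover, orientation and coloring problems [3]. There one assigns every item to a class, whereas here one chooses which random sources to keep. We know of no earlier $o(\log W)$ approximation for the latter problem on unrestricted label sets.

The closest work is that of Chlamtáč, Dinitz and Makarychev [4] on Minimum $k$-Union, where the number of labels used takes the place of entropy. Following the log-density method [5], they obtain a $W^{1/4+\varepsilon}$ approximation and show that it is tight under the conjecture we use. The geometric-mean relation already appears among the parameters of their planted instances. We also borrow their dichotomy: either enough workers fit a guessed set of labels, or so few fit that an unconstrained density computation suffices. Their guarantee does not transfer to entropy, since every team may have full support. Moreover, a polynomial factor in the number of labels is a loss of order $\log W$ on the entropy scale. We instead use Bayesian prediction with a stopping rule, which permits an unbounded number of guessed labels in a fixed polynomial time.

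Gaps at the log-density threshold are known for Sherali–Adams on hypergraphs [4, 6], for SoS on graphs [7], and for low-degree tests [8]. They concern density or union size, and a large union does not imply a large entropy. Our SoS bound uses the pseudo-expectation of Grigoriev and Schoenebeck [9, 10] with code-based constraints, as in [11, 12]. We draw each constraint as an independent random affine subcode of one multiplicity code. The independence yields the sharp constant, and the expansion of that code, proved by Kalev and Ta-Shma [13], yields the entropy bound.

## III. Preliminaries

### A. System Overview

There is a set $\mathcal W$ of $W\ge3$ workers, all available in every round, and a set of $p$ labels. Worker $w$ answers according to a distribution $\Pi_w$, independently across workers and rounds. A *team* is a set of $N$ workers.

In the offline problem, the $\Pi_w$ are given as rational vectors. In EM-MAB they are unknown, and the platform sees the answers of the team $S_t$ that it hires in round $t$. Logarithms are natural. Our constants leave room for evaluating them to finite precision.

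### B. Problem Description

**Definition 1.** *For a nonempty set $B$ of workers, let $C_w$ be the number of members, including $w$, who give the same answer as $w$. The expected empirical entropy of $B$ is*

$$F(B)=\frac1{|B|}\sum_{w\in B}\mathbb E\log\frac{|B|}{C_w}.\tag{1}$$

*The reward is $G(B)=\log p-F(B)$. We write $\mathrm{OPT}=\min_{|S|=N}F(S)$ and $G^*=\log p-\mathrm{OPT}$.*

The value $F(B)$ can be computed in polynomial time by dynamic programming on each label's count.

To see why submodular maximization does not apply, take workers $u,u'$ who always answer 0 and a worker $w$ who always answers 1. Adding $w$ to $\{u\}$ changes $G$ by $-\log2\approx-0.693$. Adding $w$ to $\{u,u'\}$ changes it by about $-0.637$. Hence $G$ is neither monotone nor submodular. Both properties are used in the proof of [1, Lemma 1].

### C. Problem Formulation

We work with two proxies for $F$.

**Definition 2.** *The load of $B$ on label $a$ is $m_B(a)=\sum_{w\in B}\Pi_w(a)$. The score of a worker and the agreement of $B$ are*

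$$s_B(w)=\sum_a\Pi_w(a)\log(1+m_B(a)),\qquad v(B)=\frac1{|B|}\sum_{w\in B}s_B(w).$$

*A code is a nonnegative function $q$ on labels with total mass at most 1. The cost of $w$ under $q$ is*

$$c_q(w)=\sum_a\Pi_w(a)\log\frac{2}{q(a)+1/N}.$$

Every term in these sums is nonnegative, and scores can only increase when $B$ grows.

**Lemma 1.** *For every code $q$ and every $B$ with $1\le|B|\le N$,*

$$\log|B|-v(B)\le F(B)\le\frac1{|B|}\sum_{w\in B}c_q(w).\tag{2}$$

*In particular, every team $S$ satisfies*

$$F(S)\le\frac1N\sum_{w\in S}c_{m_S/N}(w)=\log(2N)-v(S)\le F(S)+\log2.\tag{3}$$

*Proof.* Given that $w$ answers $a$, the mean of $C_w$ is at most $1+m_B(a)$. Jensen's inequality in (1) gives the left side of (2). At most $N$ labels are observed, so their weights $(q(a)+1/N)/2$ sum to at most 1. Gibbs' inequality for the empirical distribution gives the right side. Taking $q=m_S/N$ gives (3). □

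## IV. Algorithm Design and Analysis

### A. Predictive Codes

By (3), the optimal team is cheap under some unknown code. We show that a polynomial list of codes can stand in for it.

For a finite sequence of labels $z=(a_1,\dots,a_j)$, put $\Pi_w(z)=\prod_i\Pi_w(a_i)$, and define $q(z)$ in the same way. Let

$$\mu(z)=\frac1W\sum_w\Pi_w(z),\qquad \mu_z(a)=\frac{\mu(za)}{\mu(z)}.$$

Thus $\mu_z$ predicts the next answer of a random worker who has answered $z$ so far. Define

$$\mathcal Z=\{z:\ 2^{-|z|}\Pi_w(z)\ge1/N\text{ for some }w\}.$$

For each $w$, the numbers $2^{-|z|}\Pi_w(z)$ sum to 2 over all finite sequences, so $|\mathcal Z|\le2WN$. The set is closed under prefixes and can therefore be listed in polynomial time.

**Lemma 2.** *Let $q$ be a code, let $g\ge0$, and suppose that $\tau=\sqrt{(g+2)\log W}\le\log N$. If every worker in a set $P$ has $c_q(w)\le g$, then for some $z\in\mathcal Z$ at least $|P|e^{-\tau}/2$ of them satisfy*

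$$c_{\mu_z}(w)\le g+\tau+\log2.$$

*Proof.* Fix $w\in P$, and charge label $a$ the amount

$$\iota(a)=\log\frac2{\max\{1/N,\ \min\{q(a),\Pi_w(a)\}\}}\ \ge\log2.$$

On the support of $\Pi_w$ we have

$$\iota(a)\le\log\frac2{q(a)+1/N}+\log\Big(2+\frac{q(a)}{\Pi_w(a)}\Big).$$

By Jensen's inequality, the mean charge under $\Pi_w$ is at most $g+\log3\le g+2$.

Draw $a_1,a_2,\dots$ independently from $\Pi_w$, and let $z_j$ be the first $j$ draws. Stop at the first time $\sigma$ when the total charge exceeds $\tau$. This time is bounded, and Wald's identity gives $\mathbb E\sigma\ge\tau/(g+2)$. The standard telescoping bound for Bayesian mixtures gives

$$\mathbb E\sum_{j=0}^{\sigma-1}\mathrm{KL}(\Pi_w\|\mu_{z_j})=\mathbb E\log\frac{\Pi_w(z_\sigma)}{\mu(z_\sigma)}\le\log W.$$

Hence some sequence $z$ of total charge at most $\tau$ has

$$\mathrm{KL}(\Pi_w\|\mu_z)\le\frac{(g+2)\log W}{\tau}=\tau.$$

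For this sequence, with expectations over $a\sim\Pi_w$,

$$c_{\mu_z}(w)-c_q(w)\le\mathbb E\log\frac{\mu_z(a)+q(a)}{\mu_z(a)}=\mathrm{KL}(\Pi_w\|\mu_z)+\mathbb E\log\frac{\mu_z(a)+q(a)}{\Pi_w(a)}\le\tau+\log2.$$

Every label in $z$ has charge at most $\tau<\log(2N)$, so the maximum in its charge is attained by the second argument. Therefore $2^{-|z|}\Pi_w(z)\ge e^{-\tau}$ and $2^{-|z|}q(z)\ge e^{-\tau}$. The first inequality puts $z$ in $\mathcal Z$. The second does not involve $w$ and holds for at most $2e^\tau$ sequences. The pigeonhole principle completes the proof. □

### B. Predict-and-Peel Algorithm

Alg. 1 selects one batch from a pool $V$. For each predictive code it takes the cheapest workers and then applies greedy peeling, as in Charikar's densest subgraph algorithm [14]. Alg. 2 assembles a team from such batches, using an integer parameter $J\ge2$.

Algorithm 1: Batch$(V,n)$

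```
1 foreach z in Z do
2     B ← the n workers of V with the smallest cost under μ_z;
3     while B is nonempty do
4         Record B;
5         Delete from B a worker w with the smallest s_B(w);
6 return a recorded set with the largest agreement;
```

Algorithm 2: Team Assembly

```
1 S ← ∅;
2 while |S| < N do
3     S ← S ∪ Batch(workers outside S, ⌈(N − |S|)/J⌉);
4 return S;
```

### C. Performance Analysis

**Definition 3.** *A batch procedure takes a pool $V$ and an integer $1\le n\le\min\{N,|V|\}$, and returns a nonempty $B\subseteq V$ with $|B|\le n$. It has loss $\phi$ if $v(B)\ge\log n-\phi(g)$ whenever $V$ contains $n$ workers of cost at most $g$ under a common code.*

The procedure is told neither the code nor $g$.

**Lemma 3.** *Alg. 1 has loss $\phi(g)=g+\sqrt{(g+2)\log W}+2$.*

*Proof.* We first show that peeling a set records agreement within 1 of that of its best subset $D$. We have $|D|v(D)=\sum_a\psi(m_D(a))$, where $\psi(t)=t\log(1+t)$ is convex and $\psi'(t)\le\log(1+t)+1$. Deleting $w\in D$ lowers this sum by at least $v(D)$, by the optimality of $D$. It lowers it by at most $s_D(w)+1$, by convexity. Hence $s_D(w)\ge v(D)-1$ for all $w\in D$. Just before the first member of $D$ is peeled, the current set contains $D$, so all its scores are at least $v(D)-1$.

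Now let $P\subseteq V$ consist of $n$ workers of cost at most $g$ under a common code. If $\tau>\log N$, the claim follows from $v\ge0$. Otherwise, let $z$ and $P'\subseteq P$ be given by Lemma 2, and consider the set chosen in line 2.

If all its members cost at most $g+\tau+\log2$ under $\mu_z$, then by (2) its agreement is at least $\log n-g-\tau-\log2$. If not, it contains $P'$, and (2) gives

$$v(P')\ge\log|P'|-g\ge\log n-g-\tau-\log2.$$

Peeling loses at most 1 more, and $1+\log2<2$. □

**Lemma 4.** *If the batch procedure has a nondecreasing concave loss $\phi$, then Alg. 2 returns a team with*

$$F(S)\le\phi\Big(\frac J{J-1}(\mathrm{OPT}+\log2)\Big)+\log(2J)+1.$$

*Proof.* Let $S^*$ be optimal, and let $g_0\ge\dots\ge g_{N-1}\ge0$ be its members' costs under $m_{S^*}/N$. By (3), their mean is at most $\mathrm{OPT}+\log2$.

When $k$ seats remain, at least $k$ members of $S^*$ are in the pool. The cheapest $\lceil k/J\rceil$ of them cost at most $g_{i(k)}$, where $i(k)=k-\lceil k/J\rceil=\lfloor k(J-1)/J\rfloor$. The next batch therefore has agreement at least

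$$\ell(k)=\log(k/J)-\phi(g_{i(k)}).$$

This function is nondecreasing in $k$, and the batch $B$ fills seats $k,k-1,\dots,k-|B|+1$. Scores only increase when batches are merged, so $v(S)\ge\frac1N\sum_{k=1}^N\ell(k)$.

For each $l$, at most $(l+1)J/(J-1)$ values of $k$ have $i(k)\le l$. Summation by parts gives $\sum_kg_{i(k)}\le\frac J{J-1}\sum_lg_l$. Now apply Jensen's inequality to $\phi$, the bound $\frac1N\log N!\ge\log N-1$, and (3). □

**Theorem 1.** *With $J=\lceil\log W\rceil+1$, Alg. 2 runs in deterministic polynomial time and returns a team with $F(S)\le\Phi(\mathrm{OPT})$, where*

$$\Phi(h)=\sqrt{(h+5)\log W}+h+\log\log W+8.$$

*Proof.* Since $\mathrm{OPT}\le\log W$ and $W\ge3$, the argument of $\phi$ in Lemma 4 is at most $\mathrm{OPT}+3$. Also $\log(2J)\le\log\log W+2$. Substitute the loss from Lemma 3. □

For $\mathrm{OPT}\ge1$ this gives the ratio $O(\sqrt{\log W})$. Treating the most frequent labels separately improves it.

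**Theorem 2.** *A deterministic polynomial-time algorithm returns a team with*

$$F(S)=O\left(\sqrt{\frac{\log W}{\log\log W}}\right)(\mathrm{OPT}+1).$$

*Proof.* The proof is given in Appendix A. □

## V. Lower Bounds

### A. Sum-of-Squares Lower Bound

Consider the following system, with a variable $x_w$ for each worker and $y_a$ for each label:

$$x_w^2=x_w,\quad y_a^2=y_a,\quad\sum_wx_w=N,\quad\sum_ay_a=k,\quad x_w(1-y_a)=0\ \text{ if }\Pi_w(a)>0.\tag{4}$$

A solution is a team confined to $k$ labels, and so has entropy at most $\log k$. Refuting (4) is therefore a weaker task than certifying $\mathrm{OPT}>\log k$. Running Alg. 2 refutes (4) whenever $\mathrm{OPT}>\Phi(\log k)$.

A *pseudo-expectation of degree $\Delta$* for (4) is a real linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $\Delta$ with $\tilde{\mathbb E}1=1$. Within this degree bound, it must satisfy $\tilde{\mathbb E}f^2\ge0$, and $\tilde{\mathbb E}[fR]=0$ for every equation $R=0$ of (4). Its existence rules out an SoS refutation of degree $\Delta$.

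**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are integers $c,C$ with the following property. For every integer $r\ge C$ and prime $Q\ge r^C$, put $k=Q^{c+1}$. There is an instance with $p\le W$ such that*

$$r^2\log k\le\log W\le(1+\varepsilon)r^2\log k,\qquad\mathrm{OPT}\ge(1-\varepsilon)\sqrt{\log k\,\log W},$$

*and (4) has a pseudo-expectation of degree $(Q-1)/2$.*

*Proof.* The construction and proof are given in Appendix B. □

Fixing a large $r$ and letting $Q$ grow matches the leading term of Theorem 1 at degree $W^{\Omega(1)}$.

Alternatively, take $Q=\Theta(r^{C'})$ for a large constant $C'$. Then $\log W=\Theta(r^2\log r)$, the degree exceeds any prescribed power of $\log W$, and

$$\frac{\mathrm{OPT}}{\log k}\ge(1-\varepsilon)r=\Omega\left(\sqrt{\frac{\log W}{\log\log W}}\right).$$

This matches Theorem 2.

### B. Lower Bound for Polynomial-Time Algorithms

We use the following conjecture, read as applying to randomized algorithms.

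**Hypergraph Dense versus Random** [4, Conjecture 1.5]. *Fix an integer $m$ and constants $0<\beta<\alpha<m-1$, and let $k^{1+\beta}\le n^{(1+\alpha)/2}$. No polynomial-time algorithm distinguishes with high probability between the following $m$-uniform hypergraphs on $n$ vertices:*

- *a random one with edge probability $n^{\alpha-m+1}$;*
- *an adversarial one whose densest $k$-vertex subhypergraph has average degree $k^\beta$.*

**Theorem 4.** *Assume this conjecture, and fix $\varepsilon\in(0,1)$ and $C>0$. No randomized polynomial-time algorithm guarantees*

$$\mathbb EF(S)\le(1-\varepsilon)\sqrt{\mathrm{OPT}\log W}+C\cdot\mathrm{OPT}+o(\log W).\tag{5}$$

*Proof.* Let $\eta=\varepsilon/5$, and choose a large integer $r$ and an integer $m\ge(r+2)/\eta^2$. Set

$$\beta=r-1,\quad\alpha=r-\tfrac12,\quad k=\lfloor n^{1/r}\rfloor,\quad N=\lfloor k^r/m\rfloor=\Theta(n).$$

These parameters satisfy the conjecture's conditions. Make each edge a worker who answers with a uniformly random vertex of that edge. If there are more than $n^{r+1}$ edges, declare "dense", and if there are fewer than $N$, declare "random".

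Otherwise, in the dense case, $\mathrm{OPT}\le(\log n)/r$ and $\log W\le(r+1)\log n$. For large $r$ and $n$, (5) is then at most $(1-4\eta)\log n$. By Markov's inequality and repetition, we find a team with $F(S)\le(1-3\eta)\log n$ with high probability.

In the random case, fix a set of $L=\lfloor n^{1-\eta}\rfloor$ vertices. The expected number of edges with at least $\eta m$ vertices in this set is at most $n^{\alpha+1-\eta^2m}\le1$. The probability of at least $t=\lceil L\log n\rceil$ such edges is thus at most $1/t!=o(n^{-L})$. With high probability, every set of at most $L$ vertices therefore has only $o(N)$ such edges.

Given any team, apply this to the vertices lying in more than $n^\eta$ of its edges. There are at most $L$ of them, since $mN\le n$. By (1),

$$F(S)\ge(1-o(1))(1-\eta)\log(N/n^\eta)\ge(1-2\eta-o(1))\log n.$$

Evaluating $F$ now distinguishes the two cases. □

### C. Consequences for EM-MAB

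We now turn to the reward of [1]. Randomized ETH asserts that randomized algorithms for 3-SAT need time $2^{\Omega(n)}$. For an $m\times m$ matrix $A$, let $\|A\|_{2\to4}=\max_{\|y\|_2=1}\|Ay\|_4$. By the reduction of Barak et al. [15, Theorems 2.5 and 9.4], the hypothesis rules out approximating this norm within $\exp(\log^{1/4}m)$ in randomized polynomial time.

**Theorem 5.** *Assume randomized ETH, and fix $\alpha>0$. No randomized polynomial-time algorithm guarantees $\mathbb EG(S)\ge\alpha G^*$, even on instances with $G^*\ge p^{-3}$.*

*Proof.* Scale $A$ so that its largest entry has absolute value $1/2$. For $k\le m$, let $M_k$ be the maximum, over unit vectors $y$, of the sum of the $k$ largest values $|(Ay)_i|$. Then $M_k\ge1/2$. Put $M=\max_kk^{-3/4}M_k$. The $k$th largest value $|(Ay)_i|$ is at most $Mk^{-1/4}$. Together with Hölder's inequality, this gives

$$M\le\|A\|_{2\to4}\le(1+\log m)^{1/4}M.$$

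Use the $p=2m$ labels $(j,\pm)$. For every row or negated row $u$ of $A$, create $p^4$ workers with $\Pi(j,\pm)=(1\pm u_j)/p$. Let $N=kp^4$, and let $\bar u$ be the mean vector of a team. The largest possible value of $\|\bar u\|_2$ is $M_k/k$.

The reward is the expected KL divergence of the empirical distribution from uniform. Convexity and Pinsker's inequality on each label pair bound it from below, and $\mathrm{KL}\le\chi^2$ bounds it from above:

$$\frac{\|\bar u\|_2^2}{2m}\le G(S)\le\frac{\|\bar u\|_2^2}m+\frac pN.$$

Since $p/N\le p^{-3}\le M_k^2/(2k^2m)$, we obtain

$$p^{-3}\le\frac{M_k^2}{2k^2m}\le G^*\le\frac{3M_k^2}{2k^2m}.$$

Repeating the assumed algorithm would estimate every $M_k$ within a constant factor. It would then estimate the norm within $O(\log^{1/4}m)$, a contradiction. □

Call a policy *efficient* if it plays $T$ rounds in time polynomial in $W$, $p$ and $T$.

**Corollary 1.** *There is an efficient policy such that, for all $T$,*

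$$\sum_{t\le T}\mathbb EF(S_t)\le T\big(\Phi(\mathrm{OPT}+1)+1\big)+\mathrm{poly}(W,p).$$

*For fixed $\delta>0$, no efficient policy has regret at most $\mathrm{poly}(W,p)\,T^{1-\delta}$ on all instances against either of these benchmarks:*

- *the entropy on the right side of (5), assuming hypergraph Dense versus Random;*
- *the reward $\alpha G^*$ for a fixed $\alpha>0$, assuming randomized ETH.*

*Proof.* Collect $pW^4$ answers from each worker, run Alg. 2 on the empirical distributions, and keep its team. By coupling, every team's entropy is estimated within $Z$, where $Z$ is $\log N$ times the sum of the workers' total variation errors. Each error has mean at most $W^{-2}$, so $\mathbb EZ\le1$. The team satisfies $F(S)\le\Phi(\mathrm{OPT}+Z)+Z$, and the concavity of $\Phi$ gives the first claim.

Conversely, simulate a policy on a known instance and output the team of a uniformly random round. A polynomial horizon makes the regret per round at most 1 in the first case, and at most $\alpha p^{-3}/2$ in the second. This contradicts Theorem 4 or Theorem 5. □

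In particular, the guarantee stated for ME-UCB in [1, Theorem 2] cannot hold for general label sets unless randomized ETH fails.

## VI. Conclusion

We have shown that an efficient platform can reach entropy $\sqrt{\mathrm{OPT}\log W}$, up to lower-order terms, when $1\ll\mathrm{OPT}\ll\log W$. The leading constant is optimal for SoS over (4), and for all efficient algorithms under hypergraph Dense versus Random. Our lower bounds use growing label sets and do not apply to binary tasks. It remains open to derive Theorem 4 from a worst-case assumption, and to determine the approximation ratio when $\mathrm{OPT}$ tends to zero.

## Appendix A: Proof of Theorem 2

*Proof.* Put $\lambda=\log W$, $\kappa=\frac13\log\lambda$ and $\rho=\sqrt{\lambda/\kappa}$. We may assume that $\lambda$ is large and $N\ge\lambda$, since otherwise every team has entropy $O(\rho)$. By Lemma 4 with $J=2$, it suffices to give a batch procedure with loss $O(\rho)(g+1)$.

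*a) The procedure.* Let $n'=\lceil n2^{-\lambda^{1/3}}\rceil$. Let $U_w=\{a:\Pi_w(a)\ge1/\lambda\}$, so that $|U_w|\le\lambda$. For each $U\in\{U_w:w\in V\}$ and each multiple $\delta\in(0,1]$ of $1/\lceil\lambda\rceil$, do the following.

1. Keep the workers of $V$ with $\Pi_w(U^c)\le\delta$.
2. Define $\Pi'_w(a)=\Pi_w(a)/\delta$ for $a\notin U$, and put the remaining mass on a new label $\bot$.
3. If at least $n'$ workers were kept, apply Theorem 1 to the $\Pi'_w$ with team size $n'$.

Among these sets and the output of Alg. 1, return one of largest agreement in the original instance.

*b) A good choice exists.* Let $P\subseteq V$ consist of $n$ workers with $c_q\le g$. If $g\ge\kappa/2$, Lemma 3 already gives loss $O(\rho g)$. Assume that $g<\kappa/2$.

Let $H=\{a:q(a)\ge\lambda^{-1/3}\}$, so that $|H|\le\lambda^{1/3}$. Each label outside $H$ costs at least $\kappa$, and hence $\Pi_w(H^c)\le g/\kappa$ for $w\in P$. Some set $P'\subseteq P$ of $n'$ workers has a common value of $U_w\cap H$. Take $U=U_{w_0}$ for a member $w_0$ of $P'$. Every $w\in P'$ then satisfies

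$$\Pi_w(U^c)\le g/\kappa+\lambda^{-2/3}.$$

Let $\delta$ be the right side rounded up to the grid. All of $P'$ is kept.

Write $F'$ and $m'$ for entropy and load in the modified instance. Consider the code equal to $q/2$ outside $U$ and to $1/2$ on $\bot$. Under it, with parameter $N$, each modified member of $P'$ costs at most $g/\delta+\log4\le\kappa+2$. By (2), $F'(P')\le\kappa+2$. Theorem 1 therefore returns a set $B$ of size $n'$ with $F'(B)=O(\sqrt{\kappa\lambda})$.

*c) Returning to the original instance.* Apply (2), with $n'$ in place of $N$, to the code equal to $1/(2\lambda)$ on $U$ and to $m'_B/(2n')$ outside $U$. A label in $U$ costs at most $\log(4\lambda)$. Any other label $a$ costs at most $\log2+\log\frac{2n'}{1+m'_B(a)}$. Using (3) in the modified instance,

$$F(B)\le\log(4\lambda)+\delta\,(F'(B)+\log2)=O(\log\lambda+\rho g).$$

Thus $v(B)\ge\log n'-F(B)\ge\log n-O(\lambda^{1/3}+\rho g)$. Since $\lambda^{1/3}=O(\rho)$, the loss is as required. □

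## Appendix B: Proof of Theorem 3

*a) Construction.* Fix an integer $c\ge10$, and let $r\ge c$. Set

$$s=(c+1)r,\quad b=\Big\lceil\frac{cr+1}{c-5}\Big\rceil,\quad d=b+5,\quad D=2d^2,\quad n=Ds.$$

For a suitable $C=C(c)$, the theorem's hypotheses give $Q\ge(csn)^{c+2}$. Put $N=Q^{cr}$ and $M=Q^s$, and note that $N,k\le M$.

For a polynomial $f$ over $\mathbb F_Q$ of degree less than $n$, let

$$E_\theta f=(f(\theta),f'(\theta),\dots,f^{(s-1)}(\theta)).$$

By Hermite interpolation, these vectors can be prescribed arbitrarily at any $D$ distinct points $\theta$.

There are $k$ *sites*, indexed by $\mathbb F_Q\times[Q^c]$. A label is a site together with a symbol in $\mathbb F_Q^s$. There are $N$ *groups* of workers. For each group $j$, make the following independent uniform choices:

- for each $\theta\in\mathbb F_Q$, a site $e_j(\theta)\in\{\theta\}\times[Q^c]$;
- polynomials $g_{j,0},\dots,g_{j,ds}$ of degree less than $n$.

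Group $j$ has one worker for each $u\in\mathbb F_Q^{ds}$. This worker holds the polynomial $f_{j,u}=g_{j,0}+\sum_{l\ge1}u_lg_{j,l}$. It answers $(e_j(\theta),E_\theta f_{j,u})$ for a uniformly random $\theta$. Thus $W=NM^d$ and $p=kM\le W$.

An assignment $\xi$ of symbols to sites *satisfies* group $j$ if it agrees with all $Q$ labels of one of the group's workers. This is an affine condition. A *check* of group $j$ is a linear form

$$\gamma(\xi)=\sum_\theta\langle\gamma_\theta,\xi_{e_j(\theta)}\rangle\quad\text{such that}\quad\sum_\theta\langle\gamma_\theta,E_\theta g_{j,l}\rangle=0\ \text{ for }l=1,\dots,ds.$$

Its *required value* is $\sum_\theta\langle\gamma_\theta,E_\theta g_{j,0}\rangle$. An assignment satisfies the group exactly when all checks take their required values. The *weight* of a linear form is the number of sites it involves.

**Lemma 5.** *With positive probability, both of the following hold.*

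1. *All workers hold distinct polynomials.*
2. *For $1\le t\le Q^2$, every sum of $t$ nonzero checks from distinct groups has weight greater than $t$.*

*Proof.* The difference of two workers' polynomials is uniform. Hence the first property fails with probability at most $W^2M^{-D}\le1/M$.

Call a pair $(j,\theta)$ a *slot*. The *excess* of $t$ groups is $tQ$ minus the number of sites they use. Exposing their slots in order, each repeats an earlier site with conditional probability at most $t/Q^c$. For $t\le Q^2$, the probability that some $t$ groups have excess at least $bt$ is at most

$$N^t(tQ)^{bt}(t/Q^c)^{bt}\le Q^{crt-(c-5)bt}\le Q^{-t}.$$

Condition on a choice of sites for which this happens for no such $t$.

Fix $t$ groups and a set $Y$ of $t$ sites. Call a slot of these groups *live* if its site lies in $Y$ or is used by two of the groups. If checks from these groups sum to a form supported in $Y$, they vanish on every slot that is not live.

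The number of live slots minus the number of their sites equals the excess. There are at most $bt$ shared sites, so there are at most $(2b+1)t$ live slots. Cancellation outside $Y$ imposes one vector equation at each live site outside $Y$, and these equations involve disjoint slots. Hence at most $M^{(b+1)t}$ families of coefficients on the live slots have a sum supported in $Y$.

Fix such a family that is nonzero in every group. At most $(2b+1)t/D\le t/d$ groups have more than $D$ live slots. In each other group, Hermite interpolation shows that $f\mapsto\sum_\theta\langle\gamma_\theta,E_\theta f\rangle$ is a nonzero functional. The coefficients therefore form a check with probability $Q^{-ds}=M^{-d}$, independently across groups.

A union bound over the groups, the set $Y$ and the family gives failure probability at most

$$N^tk^tM^{(b+1)t}M^{-(d-1)t}\le M^{-t}.$$

The total failure probability is at most $\frac1M+\frac1{Q-1}+\frac1{M-1}<1$. □

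Fix an outcome with both properties.

*b) Every team has high entropy.* The next lemma is the expansion theorem of Kalev and Ta-Shma [13] for our parameters. We include their argument for completeness.

**Lemma 6.** *Any $N$ distinct polynomials of degree less than $n$ produce at least $(1-1/c)NQ$ distinct pairs $(\theta,E_\theta f)$.*

*Proof.* Let $\Delta=\lfloor(NQ)^{1/(s+1)}\rfloor\le Q^{1-1/(c+2)}$, so that $sn\Delta\le Q/c$. By counting monomials, some nonzero $R_0(X,Y_0,\dots,Y_{s-1})$ with individual degrees at most $\Delta$ vanishes on all the pairs.

As long as $R_i$ involves a $Y$ variable, let $R_{i+1}$ be its partial derivative in the highest such variable. This is nonzero because $\Delta<Q$. The sequence ends with a nonzero polynomial in $X$ alone.

For each of our polynomials $f$, the polynomial $R_i[f]=R_i(X,f,\dots,f^{(s-1)})$ has degree at most $Q/c$. In particular $R_0[f]=0$. Let $i+1$ be the first index with $R_{i+1}[f]\ne0$. At least $(1-1/c)Q$ points $\theta$ have $R_{i+1}(\theta,E_\theta f)\ne0$.

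Each such pair determines $i$, since $R_{i+1}$ is the first polynomial in the sequence that does not vanish there. It also determines $f$. Indeed, differentiating $R_i[f]=0$ repeatedly at $\theta$ expresses each higher derivative of $f$ through lower ones, because its coefficient is $R_{i+1}(\theta,E_\theta f)\ne0$. Taylor's formula then recovers $f$, as $n\le Q$. So the pairs counted for different polynomials are distinct. □

A team has $NQ$ worker–label incidences, and by Lemma 6 it uses at least $(1-1/c)NQ$ labels. At least $(1-2/c)NQ$ of these labels belong to a single member. By (1),

$$\mathrm{OPT}\ge(1-2/c)\log N=\frac{c-2}{c+1}\,r\log k.$$

On the other hand, $\log M=r\log k$ gives

$$r^2\log k\le\log W\le(d+1)r\log k=(1+O(1/c))\,r^2\log k.$$

Choosing $c$ large gives the inequalities of the theorem.

*c) The pseudo-expectation.* We follow [9, 10]. Let $L=(Q^2-1)/2$. Call a linear form *derivable* if it has weight at most $L$ and is a sum of checks from at most $Q^2$ groups.

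By Lemma 5, such a sum has at most $L$ nonzero terms. It is also unique, because the difference of two representations has weight zero and involves at most $2L$ groups. For a derivable form $\alpha$, let $\beta(\alpha)$ be the sum of the required values of its terms. If $\alpha,\alpha'$ are derivable and $\alpha\pm\alpha'$ has weight at most $L$, then $\alpha\pm\alpha'$ is derivable, with value $\beta(\alpha)\pm\beta(\alpha')$.

Let $\omega=e^{2\pi i/Q}$ and $\chi_\alpha(\xi)=\omega^{\alpha(\xi)}$. For forms of weight at most $L$, define

$$\tilde{\mathbb E}\chi_\alpha=\begin{cases}\omega^{\beta(\alpha)},&\alpha\text{ derivable},\\0,&\text{otherwise},\end{cases}$$

and extend linearly. This functional maps 1 to 1, and it is real on real functions because $\beta(-\alpha)=-\beta(\alpha)$.

On forms of weight at most $L/2$, having a derivable difference is an equivalence relation. The matrix $\tilde{\mathbb E}[\chi_\alpha\overline{\chi_{\alpha'}}]$ vanishes between classes. Within the class of $\alpha_0$, its entries are $\omega^{\beta(\alpha-\alpha_0)}\overline{\omega^{\beta(\alpha'-\alpha_0)}}$. Hence the matrix is positive semidefinite.

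The indicator $I_j$ of satisfying group $j$ is the average of $\omega^{-\beta(\gamma)}\chi_\gamma$ over the group's checks. If $\alpha$ has weight at most $L-Q$, then $\alpha+\gamma$ is derivable exactly when $\alpha$ is. Therefore

$$\tilde{\mathbb E}[\chi_\alpha I_j]=\tilde{\mathbb E}\chi_\alpha.\tag{6}$$

Finally, for a label $(e,\sigma)$ substitute $y_{(e,\sigma)}=\mathbb I\{\xi_e=\sigma\}$. For $x_w$, substitute the product of these indicators over the $Q$ labels of $w$. A polynomial of degree $l$ becomes a combination of characters of weight at most $lQ$, which is at most $L$ for $l\le(Q-1)/2$.

All equations of (4) hold identically, except for $\sum_wx_w=N$. Since $\sum_wx_w=\sum_jI_j$, that equation follows from (6) for every permitted multiplier. Thus $\tilde{\mathbb E}$ is a pseudo-expectation of degree $(Q-1)/2$, which proves Theorem 3. □
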